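# Identifying Latent Events That Start and End One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satpathi, Deb, Srikant and Yan model a network message log as a sequence of episodes, each a mixture of latent events, with one event starting or ending between successive episodes. We ask whether the episodes determine the events. Suppose that at most $s$ events are active together, and that an event which ends stays off for at least $2s-2$ episodes. We show that, for almost all mixing weights, all start and finish times are identifiable if any $2s-2$ event signatures are linearly independent. Thus $2s-2$ message types suffice, however many events there are, while $2s-3$ do not. The threshold for identifying the number of events is exactly $2s$. At that threshold, the signature of an event is identifiable if and only if no other event is active whenever it is. No anchor messages are needed. We give a polynomial-time algorithm with a finite-sample guarantee.

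## I. Introduction

When something fails in a data center network, many components report it, and reports of unrelated failures are interleaved in one log. Satpathi, Deb, Srikant and Yan [1] describe each failure, or *event*, by a distribution over message types, called its *signature*. They seek the number of events, their signatures, and their start and finish times. Their algorithm cuts the log into *episodes*, during which the set of active events is constant. It then passes the episodes, as unordered documents, to Latent Dirichlet Allocation (LDA) [2]. Their theorems concern only the first stage.

Their model contains an assumption that neither stage uses: only one event starts or ends from one episode to the next. *Does this assumption make their inference problem well posed, and how many message types does it take?*

**Motivating Example:** A router fails, then a database, then a billing service, and the three faults are repaired one by one. This produces five episodes. Their message distributions can typically be enclosed by many triangles of candidate signatures, all of which fit perfectly. The order of the episodes carries more information. For instance, billing was repaired first exactly when the fourth distribution lies on the line through the first two.

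Three features make it hard to extend this reasoning to a long log.

- Each episode supplies one mixture with unknown weights, and its set of events may never recur.
- Events may outnumber message types, in which case the ranks of long stretches of the log reveal nothing.
- Occurrences may be long, and may nest or cross arbitrarily.

### A. Contributions

Let $s$ bound the number of simultaneously active events.

- *Exact thresholds:* Start and finish times are identifiable with $2s-2$ message types, and the number of events with $2s$ (Theorems 1 and 2). Neither number can be lowered (Theorem 4). We also determine exactly which signatures are identifiable.
- *A provable algorithm:* We replace LDA by linear algebra on windows of $2s-1$ episodes, and prove a guarantee for the whole pipeline from messages to events (Theorem 3).
- *Necessity of the other hypotheses:* Identifiability fails for exceptional weights, and for events that restart too quickly (Theorem 5).

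### B. Context and Related Work

**Topic models:** Identifiability is usually obtained from anchor words [3], or from a scattering condition together with volume minimization [4]. Both require linearly independent topics. The overcomplete results of [5] use moments of a population of documents and structured sparsity of the topics. Our signatures may all have full support.

**Dictionary learning:** Garfinkle and Hillar [6] prove uniqueness of $E$ atoms, any $2s$ of them independent, from more than $(s-1)\binom Es$ samples on each support in a suitable family. Sitharam, Tarifi and Wang [7] characterize local uniqueness when the supports are known. Their parameter count suggests a threshold near $2s$ in our setting.

**Chromatography:** Evolving factor analysis [8] reads the appearance and disappearance of chemical components from ranks, assuming independent spectra and first-in-first-out order. Manne's resolution theorems [9] and subwindow factor analysis [10] recover a spectrum from regions that share only that component. Our criterion for signatures is Manne's condition, which is also the singleton intersection property of [6].

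**Trellises:** A basis whose vectors start and end at distinct positions is a minimal-span basis, and its spans are invariants of the subspace [11], [12]. We use this fact. We also borrow from [12] the view of a state as what the past and the future share.

The closest results are [6], [9] and [10]. Here the active sets are unknown and arbitrarily ordered, each is observed through as little as one distribution, and the number of events is unrestricted. To our knowledge, no identifiability threshold or efficient recovery guarantee was known in this setting.

## II. Problem Statement and Preliminaries

**Episodes:** There are $M$ message types, $E$ events and $N$ episodes. The signatures $p_1,\dots,p_E$ are the columns of a matrix $P$. Episode $j$ has a nonempty set $S_j$ of active events, and a probability vector $\theta_j$ of weights with support exactly $S_j$. Its messages are drawn independently from $q_j=P\theta_j$. We write $Q=P\Theta$. Every event is active somewhere.

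Put $S_0=S_{N+1}=\emptyset$. *Step* $j$, for $1\le j\le N+1$, leads from $S_{j-1}$ to $S_j$. **Exactly one event starts or ends at each step.** At the interior steps this is the assumption of [1]. At the two outer steps it adds that the log covers a complete busy period. As in the analysis of [1], no relation between inter-arrival times and weights is assumed, so we use only the order of the messages.

The sequence $(S_j)$ is the *schedule*. An *occurrence* is a maximal interval of episodes on which an event is active, and the *timeline* is the set of these intervals. There are $R=(N+1)/2$ occurrences, with distinct first episodes and distinct last episodes. An event is *covered* if some other event is active whenever it is.

**Problem Statement:** For $s\ge2$, let $\mathcal C(s,r)$ be the class of models satisfying the following.

- (A1) $|S_j|\le s$ for all $j$.
- (A2) Any $r$ or fewer signatures are linearly independent.
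- (A3) At least $2s-2$ episodes lie between any two occurrences of the same event.

For almost all signatures, (A2) holds as soon as $M\ge r$. A feature of a model is *identifiable* in a class if every model of the class with the same $Q$ shares it, up to renaming events. The competing model may have any number of events and any weights.

**Notations:** A *window* $W$ is an interval of episodes, and $U(W)=\bigcup_{j\in W}S_j$. A subscript $W$ selects the corresponding columns. Unmarked norms are Euclidean or operator norms. Let $L_j=\operatorname{span}\{p_e:e\in S_j\}$.

Splitting the rows of $\Theta$ into their occurrences gives an $R\times N$ matrix $T$, with columns $T_j$. Under (A3), $T_W$ and $\Theta_W$ have the same nonzero rows whenever $|W|\le2s-1$.

**Definition 1.** A model is *regular* if $\operatorname{rank}\Theta_W=\min(|W|,|U(W)|)$ for every window $W$.

**Lemma 1.** *For every schedule, almost all weights are regular.*

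The proof is in Appendix A. In particular, independent Dirichlet weights on the active events are regular with probability one.

We measure conditioning by two numbers $\kappa,\lambda\in(0,1]$. The number $\lambda$ bounds from below the nonzero singular values of $\Theta_W$ for all $|W|\le2s-1$. When $r=2s$, the number $\kappa$ bounds from below the least singular value of any $2s$ or fewer columns of $P$.

We will use the *span property* [12]. Suppose some nonzero vectors have distinct first nonzero positions and distinct last nonzero positions. Then they are independent, and a combination of them is supported in an interval only if each vector it uses is. Indeed, the earliest and the latest entries cannot cancel.

## III. Algorithm CD-LR

CD-LR (Change-point Detection with Local Relations) first estimates the episode distributions. It then reads the events from linear relations among nearby episodes.

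### A. Change-point Detection

A simple batch procedure is enough for our purposes.

**Algorithm 1: CD$(b,\xi)$**

1. Cut the log into batches of $b$ messages, dropping any remainder. Let $h_t$ be the empirical distribution of batch $t$.
2. Call batch $t$ *clean* if it has two neighbours and $\|h_{t-1}-h_{t+1}\|\le2\xi$.
3. Whenever two successive clean batches are more than $2\xi$ apart, place a change point at the end of the first.
4. Let $\widehat q_j$ be the distribution of any clean batch in the $j$th segment.

### B. Local Relations

A linear relation among the $q_j$ may come from the weights, or from a dependence among the signatures. We use windows short enough to exclude the second kind and long enough to generate all of the first kind. The *frames* are the nonempty windows

$$[i,\,i+2s-2]\cap[1,N],\qquad i\equiv s-1\pmod 2,$$

ordered by $i$. We first state the algorithms for exact $Q$.

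**Algorithm 2: Timeline$(Q,s)$**

1. Compute $X=\{x\in\mathbb R^N: x_F\in\operatorname{row}(Q_F)\text{ for every frame }F\}$, where $\operatorname{row}$ denotes the row space.
2. Let $\nu(i,j)=\dim\{x\in X:\operatorname{supp}x\subseteq[i,j]\}$, which is zero if $i>j$.
3. Output all $[i,j]$ with $\nu(i,j)-\nu(i+1,j)-\nu(i,j-1)+\nu(i+1,j-1)=1$.

Let $\Pi_F$ be the orthogonal projector onto $\ker Q_F$, and let $D_j$ set the coordinates after episode $j$ to zero. The matrix

$$A_j=\big[\,q_j,\ \ Q_FD_j\Pi_F\ \ (F\ni j)\,\big]$$

collects $q_j$ and the partial sums, up to $j$, of the local relations.

**Algorithm 3: Events$(Q,s)$**

1. Let $\Lambda_j$ be the orthogonal projector onto the range of $A_j$, with $\Lambda_0=\Lambda_{N+1}=0$. Put $\rho(i,j)=\operatorname{rank}[\Lambda_i,\Lambda_j]$.
2. Assign steps $i$ and $j$ to the same event if $\rho(i,j)-\rho(i-1,j)-\rho(i,j-1)+\rho(i-1,j-1)\ne0$. Declare an event active in episode $j$ if it has an odd number of the steps $1,\dots,j$.
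3. For each uncovered event $e$, choose at most $s$ episodes whose active sets intersect in $\{e\}$. Stack their matrices $\mathrm{Id}-\Lambda_j$ to form $G_e$. Take $0\ne y\in\ker G_e$ and output $|y|/\|y\|_1$, with entrywise absolute values.

**Putting it all together:** CD-LR runs Algorithm 3 on the output of Algorithm 1. To compute ranks, ranges and kernels of $Q_F$, $A_j$, $[\Lambda_i,\Lambda_j]$ and $G_e$, it discards singular values below one half of, respectively,

$$\kappa\lambda,\qquad \frac{\kappa\lambda^2}{21s^{3/2}},\qquad \frac{\kappa}{\sqrt s},\qquad \frac{\kappa}{2s}. \tag{1}$$

### C. Analysis of CD-LR

#### 1) Computational complexity

Algorithm 1 makes one pass over the log. Algorithms 2 and 3 perform $O(N^2)$ rank or kernel computations on matrices of size polynomial in $M$, $N$ and $s$. The episodes in step 3 can be chosen greedily. There is no search over schedules or over $E$.

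#### 2) The identifiability of the timeline

**Theorem 1.** *For every regular model in $\mathcal C(s,2s-2)$, the timeline is identifiable, and Algorithm 2 returns it. The signature of every occurrence that is not contained in another is also identifiable.*

**Remark 1.** The proof shows that $X=\operatorname{row}(T)$. This space has dimension $R$, which can be far larger than the rank of $Q$. Recovering it does not use nonnegativity of $P$. Hence, when $M$ is large, $2s-2$ generic linear statistics of each $q_j$ still determine the timeline.

*Proof.* We need a counting lemma, proved in Appendix A.

**Lemma 2.** *Under (A1), every frame satisfies $|U(F)|\le2s-2$. Moreover, $|U(W)|\le|W|$ if $W$ is the intersection of two successive frames, or the intersection of $[1,N]$ with $2s-1$ consecutive integers.*

By the first part and (A2), for arbitrary weights,

$$\operatorname{row}(Q_F)=\operatorname{row}(T_F),\qquad \ker Q_F=\ker T_F. \tag{2}$$

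Hence $\operatorname{row}(T)\subseteq X$. For the windows in the second part, regularity makes the nonzero rows of $T_W$ independent. Thus

$$\|c^\top T_W\|\ge\lambda\,\|c|_W\|\qquad(c\in\mathbb R^R), \tag{3}$$

where $c|_W$ is the restriction of $c$ to the occurrences meeting $W$.

Let $x\in X$, and write $x_F=c_F^\top T_F$ on each frame. For successive frames $F,F'$, inequality (3) shows that $c_F$ and $c_{F'}$ agree on all occurrences meeting $F\cap F'$. An occurrence $I$ is an interval. So the frames meeting it are consecutive, and if it meets two successive frames then it meets their intersection. Therefore $c_F(I)$ takes a single value $c(I)$ over all frames meeting $I$. This gives $x=c^\top T$, and so $X=\operatorname{row}(T)$.

By the span property, $\nu(i,j)$ counts the occurrences inside $[i,j]$. Algorithm 2 is then correct by inclusion and exclusion.

Now take any competing model, with occurrence matrix $T'$. By (2), $\operatorname{row}(T')\subseteq X$. Both spaces have dimension $(N+1)/2$, so they are equal, and the timelines agree.

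Finally, index the rows of both matrices by this timeline. The span property gives $T'=KT$, with $K_{IJ}=0$ unless $J\subseteq I$. Let $p_I,p'_I$ be the signatures of occurrence $I$ in the two models. Since $T$ has full row rank, $p_J=\sum_{I\supseteq J}K_{IJ}\,p'_I$. If $J$ lies in no other occurrence, the probability vectors $p_J$ and $p'_J$ are proportional, hence equal. ∎

#### 3) The identifiability of the events

**Theorem 2.** *For every regular model in $\mathcal C(s,2s)$, the number of events and the schedule are identifiable. The signature of an event is identifiable if and only if the event is not covered. Algorithm 3 returns the schedule and these signatures.*

*Proof.* The main step is the following lemma, proved in Appendix B.

**Lemma 3.** *For every model in $\mathcal C(s,2s)$, the range of $A_j$ lies in $L_j$. If the model is regular, the range equals $L_j$, and the nonzero singular values of $A_j$ are at least $\kappa\lambda^2/(21s^{3/2})$.*

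A competing model therefore has $L_j\subseteq L'_j$. Theorem 1 gives $|S_j|=|S'_j|$, so $L_j=L'_j$. It remains to see what these spaces determine.

By (A2), $\rho(i,j)=|S_i\cup S_j|$. The quantity in step 2 of Algorithm 3 is thus

$$-\langle \mathbf 1_{S_i}-\mathbf 1_{S_{i-1}},\ \mathbf 1_{S_j}-\mathbf 1_{S_{j-1}}\rangle .$$

It is nonzero exactly when steps $i$ and $j$ switch the same event. This determines $E$ and the schedule.

Applying (A2) to two spaces at a time shows that any intersection of spaces $L_j$ is spanned by the signatures common to their active sets. If $e$ is not covered, it follows that $\ker G_e=\mathbb Rp_e$.

Conversely, suppose $f\ne e$ is active whenever $e$ is. For small $t>0$, put

$$p'_e=(1-t)p_e+tp_f,\qquad \theta'_{ej}=\frac{\theta_{ej}}{1-t},\qquad \theta'_{fj}=\theta_{fj}-\frac{t\,\theta_{ej}}{1-t}.$$

This changes $p_e$ while preserving $Q$, the schedule, (A2) and regularity. ∎

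#### 4) The sample complexity of CD-LR

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider a log of $n$ messages from a regular model in $\mathcal C(s,2s)$, and let $\beta\in(0,1)$. Suppose every episode has at least $4b$ messages, where*

$$b\ge Cs^9(\kappa\lambda)^{-6}\log(n/\beta).$$

*Put $\xi=2\sqrt{\log(n/\beta)/b}$. With probability at least $1-\beta$, CD-LR returns $E$ and the schedule exactly, and locates every change point within $2b$ messages. It also estimates every uncovered signature with $\ell_1$ error at most $Cs^{9/2}(\kappa\lambda)^{-3}\sqrt M\,\xi$.*

**Remark 2.** For independent flat Dirichlet weights, one may take $\lambda=\frac12\big(\frac{\beta}{4sN}\big)^3(8s)^{-2s}$ with probability $1-\beta$ (Appendix C). The bound is then polynomial in $N$ and $1/\kappa$ for fixed $s$. We do not claim that the exponents are optimal.

*Proof.* **Change points.** For a batch inside episode $j$, we have $\mathbb E\|h_t-q_j\|\le b^{-1/2}$. Changing one message moves this norm by at most $\sqrt2/b$. By McDiarmid's inequality, the norm exceeds its mean by $u$ with probability at most $e^{-bu^2}$. So with probability $1-\beta$, all such batches have error at most $\xi$. We work on this event.

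Regularity gives $\|q_j-q_{j+1}\|\ge\kappa\lambda$, which exceeds $4\xi$ for large $C$. A batch straddling a change point therefore is not clean. Every episode contains at least three full batches, and all of its full batches except possibly the first and last are clean. Two successive clean batches are within $2\xi$ exactly when they belong to the same episode. Hence Algorithm 1 finds all change points within $2b$, adds none, and has $\|\widehat q_j-q_j\|\le\xi$.

**Singular values.** We check that (1) bounds the nonzero singular values of the four exact matrices from below. For $Q_F$ this follows from Lemma 2, and for $A_j$ it is Lemma 3.

A unit vector in $L_i+L_j$ is $Pa$, with $a$ supported on $S_i\cup S_j$ and $\|a\|\le1/\kappa$. Splitting $a$ between $S_i$ and $S_j\setminus S_i$ gives a preimage under $[\Lambda_i,\Lambda_j]$ of norm at most $\sqrt s/\kappa$. This is the third bound.

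For the fourth, let $\|G_ey\|=\epsilon$. For the chosen episodes write $\Lambda_jy=Pa^j$, with $a^j$ supported on $S_j$. Any two of the $a^j$ are within $2\epsilon/\kappa$, and each coordinate other than $e$ vanishes in one of them. So the distance from $y$ to $\mathbb Rp_e$ is at most $\epsilon+2(s-1)\epsilon/\kappa\le2s\epsilon/\kappa$.

**Perturbation.** We use a standard bound of Wedin type. Suppose the nonzero singular values of $A$ are at least $\gamma$, and $\|\widehat A-A\|\le\delta\le\gamma/4$. By Weyl's inequality, thresholding at $\gamma/2$ gives the correct rank. The resulting range projector $\widehat\Lambda$ satisfies $\|(\mathrm{Id}-\widehat\Lambda)A\|\le2\delta$, so it is within $2\delta/\gamma$ of the true one. By transposition, the same holds for kernels.

We have $\|Q_F\|\le\sqrt{2s}$, and at most $s$ frames contain any episode. Up to absolute constants, the successive errors are therefore as follows.

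| Matrix | Error |
|---|---|
| $Q_F$ | $s^{1/2}\xi$ |
| $\Pi_F$ | $s^{1/2}\xi/(\kappa\lambda)$ |
| $A_j$ | $s^{3/2}\xi/(\kappa\lambda)$ |
| $\Lambda_j$ and $[\Lambda_i,\Lambda_j]$ | $s^3\xi/(\kappa^2\lambda^3)$ |
| $G_e$ | $s^{7/2}\xi/(\kappa^2\lambda^3)$ |

Each ratio $\delta/\gamma$ is $O(\zeta)$, where $\zeta=s^{9/2}\xi/(\kappa\lambda)^3$. It is below $1/4$ for large $C$, so all ranks are correct.

Let $y=p_e/\|p_e\|$. A unit vector $\widehat y$ in the estimated kernel of $G_e$ satisfies $\|\,|\widehat y|-y\|=O(\zeta)$. Since $\|y\|_1\ge1$, normalization gives $\ell_1$ error $O(\sqrt M\zeta)$. ∎

## IV. Tightness of the Assumptions

### A. The Number of Message Types

**Theorem 4.**

*(a) For every $s\ge3$ there is a schedule with the following property. Let $2\le M\le2s-3$. Every regular model in $\mathcal C(s,M)$ with this schedule and strictly positive signatures has the same $Q$ as a regular model in $\mathcal C(s,M)$ with a different timeline.*

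*(b) For every $s\ge2$ and $M=2s-1$, two regular models in $\mathcal C(s,2s-1)$ have the same $Q$ and different numbers of events.*

**Remark 3.** Part (a) does not depend on a special choice of parameters. Its proof bends two local relations so that a gap between two events becomes an overlap.

*Proof.* **Part (a).** Consider schedules in which each event occurs once and events end in the order they start. Let $\sigma_j$ and $\eta_j$ count the starts and the ends among steps $1,\dots,j$. For $1\le t<E$, let $W_t$ run from the last episode with $\sigma=t$ to the first with $\eta=t$. This is a window because $\sigma_j>\eta_j$ at every episode. Both of its ends increase strictly with $t$.

**Lemma 4.** *For such a schedule, $\Theta$ is regular if and only if $\ker\Theta$ has a basis $z_1,\dots,z_{E-1}$ in which the first and last nonzero entries of $z_t$ are at the ends of $W_t$. Each occurrence $I$ meets exactly $|I|-1$ of the windows $W_t$.*

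To prove the lemma, let $W=[i,j]$. Since $|U(W)|=\sigma_j-\eta_i$ and $\sigma_j+\eta_j=j$,

$$|W|-|U(W)|=\eta_j-\sigma_i+1.$$

Also, $W_t\subseteq W$ exactly when $\sigma_i\le t\le\eta_j$. So regularity says that the nullity of each $\Theta_W$ equals the number of $W_t$ inside $W$. This supplies the vectors $z_t$, which form a basis because $\dim\ker\Theta=N-E=E-1$. The converse follows from the span property.

The $k$th occurrence $I=[i,j]$ has $\sigma_i=k$ and $\eta_j=k-1$, so $|U(I)|=|I|$. It meets $W_t$ exactly when $\eta_{i-1}<t<\sigma_{j+1}$. Since $\eta_{i-1}=\eta_i$ and $\sigma_{j+1}=\sigma_j$, there are $|I|-1$ such $t$. This proves the lemma.

*The two schedules.* Write $+$ for a start and $-$ for an end, and take the steps

$$+^{s}\ (-+)^{s-3}\ -\,-\,+\,+\ (-+)^{s-3}\ -^{s}.$$

The middle episode $m=3s-4$ has $s-2$ active events. Let $e$ be the event ending at step $m$, and $f$ the event starting at step $m+1$. The second schedule replaces $S_m$ by $S_m\cup\{e,f\}$, and it still satisfies (A1).

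In the first schedule,

$$W_{s-1}=[m-2s+3,\ m],\qquad W_{2s-3}=[m,\ m+2s-3].$$

In the second, these windows gain episodes $m+1$ and $m-1$ respectively. The other $W_t$ are unchanged.

*The new relations.* Each displayed window has length $2s-2$ and meets $2s-3\ge M$ events. By regularity and (A2), its columns of $Q$ span $\mathbb R^M$. Hence there are $u,v\in\ker Q$, supported on the two enlarged windows, with $u(m+1)=v(m-1)=1$. Scale so that $z_{s-1}(m)=z_{2s-3}(m)=1$, and set

$$z'_{s-1}=z_{s-1}-\epsilon u,\qquad z'_{2s-3}=z_{2s-3}-\epsilon v,$$

with $z'_t=z_t$ for all other $t$. Every $z'_t$ lies in $\ker Q$.

*The new weights.* For each occurrence $I'$ of the second schedule, we seek a row supported on $I'$ and orthogonal to every $z'_t$. By Lemma 4, this imposes $|I'|-1$ equations on $|I'|$ unknowns.

At $\epsilon=0$, the solutions are spanned by the old rows supported in $I'$. There is exactly one such row, because no old occurrences are nested and none begins or ends at episode $m$. So the system has full rank at $\epsilon=0$, and it has a solution converging to that row as $\epsilon\to0$. These solutions form a matrix $\Theta'\to\Theta$.

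The old positive entries stay positive. For the two new entries, orthogonality to $z'_{2s-3}$ and to $z'_{s-1}$ gives

$$(1-\epsilon v(m))\,\theta'_{e,m}=\epsilon\,\theta'_{e,m-1},\qquad (1-\epsilon u(m))\,\theta'_{f,m}=\epsilon\,\theta'_{f,m+1}.$$

Both are positive for small $\epsilon>0$.

*The new signatures.* The matrix $\Theta'$ has rank $E$, so the $z'_t$ span its kernel. Thus $\ker\Theta'\subseteq\ker Q$, and $Q=P'\Theta'$ with

$$P'=Q\Theta'^\top(\Theta'\Theta'^\top)^{-1}\to P.$$

For small $\epsilon$, the matrix $P'$ is positive and satisfies (A2). Normalize its columns and rescale the rows of $\Theta'$ inversely. The columns of $\Theta'$ then sum to one, because those of $Q$ do. The new model is regular by Lemma 4.

**Part (b).** Take events $a_1,\dots,a_{s-1},b_1,\dots,b_{s-1},g$ with independent signatures, and use this schedule:

1. Start $a_1,\dots,a_{s-1}$, then start and end $g$.
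2. End $a_{s-1},\dots,a_2$, start $b_1$, end $a_1$, and start $b_2,\dots,b_{s-1}$.
3. Start and end $g$, then end the remaining events.

The occurrences of $g$ are separated by $2s-1$ episodes, so (A3) holds. Let $\bar a$ and $\bar b$ be the average signatures of the two groups. Replace the two occurrences of $g$ by separate events with signatures

$$p_{g'}=(1-t)p_g+t\bar a,\qquad p_{g''}=(1-t)p_g+t\bar b.$$

For small $t>0$, adjusting the weights as in the proof of Theorem 2 preserves $Q$. The only relation among the $2s$ new signatures is $p_{g'}-p_{g''}=t(\bar a-\bar b)$. It involves all of them, so any $2s-1$ are independent.

The new weight matrix arises from $T$ by invertible row operations. By Lemma 1, applied to both schedules, both models are regular for almost all weights. ∎

### B. Regularity and Recurrence

**Theorem 5.**

*(a) For every $M\ge4$, two models in $\mathcal C(3,M)$, each with $2M-1$ events, have the same $Q$ and different timelines.*

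*(b) Let $s\ge3$, and allow an event to restart after $2s-5$ episodes. For some schedule satisfying (A1), the timeline is then unidentifiable on an open set of weights, even with all signatures independent.*

The proof is in Appendix D. By part (a), no threshold independent of $E$ covers all weights. Part (b) shows that (A3) cannot be relaxed by three episodes.

## V. Conclusions and Future Work

The assumption that events change one at a time can take the place of anchor messages. Under (A1) and (A3), the worst-case number of message types needed for regular models is exactly $2s-2$ for the timeline when $s\ge3$, and exactly $2s$ for the number of events.

We have not settled the optimal sample complexity, restarts after $2s-4$ or $2s-3$ episodes, or structured weights that fail to be regular. We have not tested CD-LR on operational logs.

## Supplementary Material

### Appendix A: Proof of Lemma 1 and Lemma 2

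**Lemma 1.** Fix a window $W$, and join each event of $U(W)$ to the episodes of $W$ in which it is active. For $A\subseteq U(W)$, let $\Gamma(A)$ be its neighbourhood.

Suppose $\Gamma(A)\ne W$. Each maximal run of $\Gamma(A)$ is then adjacent to an episode of $W$ containing no event of $A$. Walking from that episode through the run, each step introduces at most one event of $A$. Hence $|\Gamma(A)|\ge|A|$.

It follows that $\max_A(|A|-|\Gamma(A)|)=\max(0,|U(W)|-|W|)$. By the deficiency form of Hall's theorem, there is a matching of size $\min(|W|,|U(W)|)$. The corresponding minor is a nonzero polynomial in the weights. It is homogeneous in each column, so it remains nonzero when the columns are normalized. Its zero set has measure zero, and there are finitely many windows. ∎

**Lemma 2.** Among the $|W|-1$ steps inside $W=[i,j]$, the number of starts minus the number of ends is $|S_j|-|S_i|$. Since $|U(W)|$ is at most $|S_i|$ plus the number of starts,

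$$|U(W)|\le\tfrac12\big(|S_i|+|S_j|+|W|-1\big).$$

For $|W|=2s-1$, this gives $|U(W)|\le|W|$.

Next, $|S_i|\equiv i\pmod2$, so $|S_i|\le s-1$ whenever $i\equiv s-1$. Both ends of an untruncated frame have this parity, which gives $|U(F)|\le2s-2$. The same holds for an untruncated intersection of successive frames. It has length $2s-3$, and so $|U(W)|\le2s-3$.

Finally, a nonempty truncated window contains episode $1$ or $N$. Walking in from the empty set gives $|U(W)|\le|W|$, and a truncated frame has length at most $2s-2$. ∎

### Appendix B: Proof of Lemma 3

Let $F\ni j$ and $z\in\ker Q_F$. By (2),

$$\sum_{i\le j}z_iT_i=-\sum_{i>j}z_iT_i.$$

This vector is supported on occurrences meeting both sides of the cut, and all of these contain $j$. Hence $H=[T_j,\ T_FD_j\Pi_F\ (F\ni j)]$ vanishes outside the rows of the occurrences containing $j$. The matrix $A_j$ is the product of their signatures with those rows, which proves the first claim.

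Now assume regularity. Let $c$ be supported on the occurrences containing $j$, and put $\epsilon=\|c^\top H\|$. It suffices to prove that $\|c\|\le21s^{3/2}\epsilon/\lambda^2$.

Define $x_i=c^\top T_i$ for $i\le j$, and $x_i=0$ for $i>j$. Then $|x_j|\le\epsilon$. Every frame has a vector $c_F$ with

$$\|x_F-c_F^\top T_F\|\le\epsilon.$$

For $F\ni j$ this follows from $\|x_F\Pi_F\|\le\epsilon$. For earlier frames take $c_F=c$, and for later ones take $c_F=0$. By (3), the vectors of successive frames differ by at most $2\epsilon/\lambda$ in norm on the occurrences meeting both frames.

Let $W^-=[j-2s+2,j]$ and $W^+=[j,j+2s-2]$, both intersected with $[1,N]$. At most $3s$ frames meet their union. Set $d(I)=c_F(I)$ for the first of these frames that meets $I$, and $d(I)=0$ if there is none. Telescoping gives $\|(c_F-d)|_F\|\le6s\epsilon/\lambda$ on each of these frames. Since $\|T_i\|\le1$,

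$$|x_i-d^\top T_i|\le7s\epsilon/\lambda\qquad(i\in W^-\cup W^+).$$

Each of the two windows has fewer than $2s$ episodes, and on $W^+$ the vector $x$ vanishes except at $j$. Therefore

$$\|(c-d)^\top T_{W^-}\|\le10s^{3/2}\epsilon/\lambda,\qquad \|d^\top T_{W^+}\|\le11s^{3/2}\epsilon/\lambda.$$

Every occurrence containing $j$ meets both windows. Applying (3) to each and adding gives the claim. ∎

### Appendix C: Proof of Remark 2

Flat Dirichlet weights are independent standard exponentials divided by their column sums. Fix a window with $|W|\le2s-1$. Let $B$ be the $k\times k$ submatrix of $\Theta_W$ given by the matching in Appendix A, and let $\widetilde B$ be its unnormalized version.

A variable $g$ with density at most one satisfies $\mathbb E|ag+a'|^{-1/2}\le\sqrt8\,|a|^{-1/2}$. Expanding along the matched entries, one at a time, gives $\mathbb E|\det\widetilde B|^{-1/2}\le8^{k/2}$. The product of the $k$ column sums has mean at most $s^k$. By Markov's inequality applied twice, $|\det B|\ge\delta^3(8s)^{-k}$ with probability at least $1-2\delta$.

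The squared singular values of $B$ sum to at most $k$. By the AM-GM inequality, the largest $k-1$ singular values have product less than $2$. So the least is at least $|\det B|/2$, and so is the $k$th singular value of $\Theta_W$. Take $\delta=\beta/(4sN)$ and a union bound over the at most $2sN$ windows. ∎

### Appendix D: Proof of Theorem 5

**Part (a).** Take $2M-1$ positive signatures, any $M$ of them independent. Use the schedule

$$\{1\},\{1,2\},\{1,2,3\},\{2,3\},\dots,\{M-1,M\},\{M\},$$

and continue from $\{M\}$ to $\{2M-1\}$ in the same pattern. Give pairs the weights $(\frac12,\frac12)$ and triples the weights $(\frac14,\frac12,\frac14)$. Pair episodes then have distributions $\mu_e=(p_e+p_{e+1})/2$. Each triple episode is the average of its two neighbours.

Put $p^*=p_M+\epsilon(2p_M-\mu_{M-1}-\mu_M)$ for small $\epsilon>0$. Define

$$p'_1=p_1,\qquad p'_{e+1}=\mu_e+\tau_e(\mu_e-p'_e)\quad(1\le e<M).$$

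When all $\tau_e=1$, we have $p'_e=p_e$ and $\partial p'_M/\partial\tau_e=\pm(p_{e+1}-p_e)/2$. These derivatives form a basis of the vectors with coordinate sum zero. By the inverse function theorem, some nearby $\tau$ gives $p'_M=p^*$. Do the same from the other end of the log.

The new signatures are close to the old ones, so they are positive and satisfy (A2). Each $\mu_e$ lies strictly between $p'_e$ and $p'_{e+1}$. Hence every episode except the middle one keeps its active set. The middle one is

$$p_M=\frac{p'_M+\epsilon\mu_{M-1}+\epsilon\mu_M}{1+2\epsilon},$$

which has active set $\{M-1,M,M+1\}$. This changes the timeline.

**Part (b).** Use two outer events $e,f$ and $2s-5$ inner events, with positive independent signatures, and this schedule:

1. Start $e$, then $f$, then $s-2$ inner events. End $e$.
2. Repeat $s-3$ times: start a new inner event and end the oldest inner event.
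3. Restart $e$. End the inner events, then $f$, then $e$.

The pause of $e$ is a window $W$ of $2s-5$ episodes, and it meets every inner event. Let $Y$ consist of the inner rows of $\Theta$, and let $x_e,x_f$ be the outer rows. By the matching argument of Appendix A, the square matrix $Y_W$ is invertible for almost all weights. When it is, define $c$ by $(x_f)_W=c^\top Y_W$.

Require that $c>0$, and that $x_f-c^\top Y>0$ wherever $f$ is active outside $W$. These conditions are open. They can be met by choosing $Y$ and $c$ first, then $x_f$, and then normalizing the columns. For small $t>0$, put

$$x'_f=x_f-c^\top Y,\qquad x'_e=x_e+t\,c^\top Y,\qquad p'_a=p_a+c_a(p_f-tp_e)$$

for each inner event $a$. The product $Q$ is unchanged, and the signatures remain positive and independent. After normalization, this is a model in which $f$ pauses on $W$ while $e$ stays active. Its timeline is different. ∎
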